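# A SHORT PROOF OF LUENBERGER'S QUASI-CONVEX MULTIPLIER THEOREM

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Luenberger [1] proved that finitely many convex constraints can be replaced by one nonnegative combination of them without losing any solution, provided that the objective is quasi-convex and upper semicontinuous along lines and that some point satisfies all the constraints strictly. The subject has since been developed under the name of surrogate duality [2]–[5]. The proofs of this theorem known to us have two stages. They first quote a separation theorem for convex sets that may touch, or an equivalent theorem of the alternative [6]. They then show that the resulting weak inequality is strict.

This note proves the theorem, under its original hypotheses, in one stage. The multiplier is the shortest vector in the closure of an explicit convex set, and the strict inequality comes directly from its being shortest. No separation, alternative or minimax theorem is assumed. The same construction yields the other two theorems of [1]. A comparison with the earlier arguments, and the sources of the ideas used, are given in §5.

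**2. Quasi-convex functions and shortest vectors.** Inequalities between vectors are componentwise, a prime denotes transposition, and $|z|$ is the Euclidean length of $z$.

Let $\Omega\subset R^n$ be convex. A function $f:\Omega\to R$ is *quasi-convex* if all the sets $\{x\in\Omega: f(x)<c\}$ are convex. It is *upper semicontinuous along lines* if its restriction to each segment in $\Omega$ is upper semicontinuous. In that case, for $x,y\in\Omega$,

$$
f(x)<c\quad\text{implies}\quad f\Big(\frac{y+tx}{1+t}\Big)<c\quad\text{for all large } t. \tag{1}
$$

A mapping $G:\Omega\to R^m$ is *convex* if, for $x,y\in\Omega$ and $s,t>0$,

$$
sG(y)+tG(x)\geqq (s+t)\,G\Big(\frac{sy+tx}{s+t}\Big). \tag{2}
$$

Our only tool is the following classical observation (cf. [7, §16]).

LEMMA 1. *Let $D\subset R^m$ be a nonempty convex set that contains, with each $z$, every vector $\geqq z$. Then its closure $\bar D$ has a shortest vector $\lambda$, and*

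$$
\lambda\geqq 0,\qquad \lambda'z\geqq|\lambda|^2\quad\text{for all } z\in D.
$$

*Proof.* A shortest vector exists because $\bar D$ is closed and nonempty. It has no negative component, since raising such a component to zero would give a shorter vector of $\bar D$. For $z\in D$, the function $|\lambda+\alpha(z-\lambda)|^2$ of $\alpha\in[0,1]$ is least at $\alpha=0$, so its derivative there, $2\lambda'(z-\lambda)$, is nonnegative. ∎

**3. The multiplier theorem.** The problem to be studied is

$$
\text{minimize } f(x)\quad\text{subject to}\quad G(x)\leqq 0,\quad x\in\Omega, \tag{3}
$$

with $\Omega$ convex, $f$ quasi-convex and $G$ convex. In this section and the next we make the two assumptions of [1]:

(i) $f$ is upper semicontinuous along lines;

(ii) $G(x_1)<0$ for some $x_1\in\Omega$.

Let $\mu_0$ be the infimum in (3). It need not be attained, and it may be $-\infty$.

THEOREM 1. *There is a nonzero $\lambda_0\geqq 0$ in $R^m$ such that*

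$$
\lambda_0'G(x)>0\quad\text{whenever } x\in\Omega \text{ and } f(x)<\mu_0. \tag{4}
$$

*Consequently every solution of (3) is a solution of the problem*

$$
\text{minimize } f(x)\quad\text{subject to}\quad \lambda_0'G(x)\leqq 0,\quad x\in\Omega. \tag{5}
$$

*Proof.* Let $C=\{x\in\Omega: f(x)<\mu_0\}$. If $C$ is empty, any nonzero $\lambda_0\geqq0$ satisfies (4). Otherwise put

$$
D=\{z\in R^m:\ z\geqq tG(x)-G(x_1)\ \text{ for some } x\in C,\ t>0\}. \tag{6}
$$

This set is convex, by (2) and the convexity of $C$. Let $\lambda_0\geqq 0$ be the shortest vector of $\bar D$.

No point of $C$ is feasible for (3), so each $z\in D$ has a component $z_i\geqq -G_i(x_1)$. Hence $|\lambda_0|\geqq\min_i\,(-G_i(x_1))>0$.

Given $x\in C$, use (1) to choose $t>0$ with $w=(x_1+tx)/(1+t)\in C$. By (2),

$$
tG(x)\geqq(1+t)G(w)-G(x_1).
$$

Thus $tG(x)$ itself belongs to $D$, and Lemma 1 gives $t\lambda_0'G(x)\geqq|\lambda_0|^2>0$. This is (4).

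Finally, a solution of (3) is feasible for (5) and has value $\mu_0$, while by (4) no point feasible for (5) has a smaller value. ∎

As an illustration take the example of [1, §3], in which $\Omega=R^2$, $G(x)=x$, and $f(x)$ is $0$ when the coordinates of $x$ have positive sum and $1$ otherwise. Here $C$ is an open half-plane touching the negative orthant. With $x_1=(-1,-1)'$, the set $D$ is the half-plane $z_1+z_2>2$, and the construction gives $\lambda_0=(1,1)'$.

Enlarging $C$ gives the complementary slackness result [1, Theorem 2].

THEOREM 2. *Suppose that $x_0$ solves (3) and that no solution of (3) satisfies $G(x)<0$. Then the vector in Theorem 1 can be chosen so that $\lambda_0'G(x_0)=0$.*

*Proof.* In (6) replace $C$ by

$$
B=\{x\in\Omega: f(x)\leqq\mu_0\}=\bigcap_{c>\mu_0}\{x\in\Omega:f(x)<c\},
$$

a convex set containing $C$ and $x_0$. By hypothesis, $G(x)$ has a nonnegative component for each $x\in B$. The bound on $|\lambda_0|$ and the proof of (4) therefore hold as before.

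Now $tG(x_0)-G(x_1)\in D$ for every $t>0$, so that $t\lambda_0'G(x_0)\geqq\lambda_0'G(x_1)$. Letting $t\to\infty$ gives $\lambda_0'G(x_0)\geqq0$. The opposite inequality holds because $x_0$ is feasible. ∎

**4. Duality.** For $\lambda\geqq0$ let

$$
\mu(\lambda)=\inf\{f(x): x\in\Omega,\ \lambda'G(x)\leqq0\}.
$$

Since (4) was proved without supposing that (3) has a solution, the duality theorem [1, Theorem 3] needs no further construction.

THEOREM 3. *We have $\mu_0=\max_{\lambda\geqq0}\mu(\lambda)$, and the vector $\lambda_0$ of Theorem 1 attains the maximum.*

*Proof.* For $\lambda\geqq0$, every point feasible for (3) satisfies $\lambda'G(x)\leqq0$, so $\mu(\lambda)\leqq\mu_0$. By (4), $\mu(\lambda_0)\geqq\mu_0$. ∎

**5. Relation to earlier proofs.** The shortest earlier route known to us is the following condensed form of the argument in [1]. One separates the negative orthant from

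$$
A=\{z: z\geqq G(x)\text{ for some }x\in C\},
$$

or applies the theorem of the alternative [6] on $C$, to obtain a nonzero $\lambda\geqq0$ with $\lambda'G\geqq0$ on $C$. One then excludes equality by moving toward $x_1$.

Most of the work in that argument lies in the theorem quoted. The two sets may be at distance zero, as they are in the example of §3, and then Lemma 1 applied to $A$ returns only the zero vector. The usual proof of separation in this situation (see, e.g., [8, Theorem 6.10]) approaches the boundary of a convex set by points outside its closure. It applies the nearest-point argument at each of these points, normalizes the resulting vectors and extracts a convergent subsequence. Only a weak inequality survives the limit, which is why a second stage is needed.

The proof in §3 uses the nearest-point argument once. The approximating sequence, the normalization, the subsequence and the intermediate weak inequality all disappear. In their place stand two changes to the definition of $A$, both visible in (6). The shift by $-G(x_1)$ moves the set away from the origin. The free factor $t$ ensures that, in spite of the shift, the set still contains a positive multiple of each $G(x)$ with $x\in C$.

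The proof of separation should be counted in this comparison, because Theorem 1 is itself a separation theorem of that kind. To see this, let $U\subset R^m$ be nonempty, open and convex, with $0\notin U$, and use coordinates relative to a basis $u_1,\dots,u_m$ chosen from $U$. No $z\in U$ satisfies $z\leqq0$, for otherwise $z+\sum_i|z_i|u_i=0$ would put $0$ in $U$ by convexity. Take $\Omega=R^m$ and $G(z)=z$, and let $f$ be $0$ on $U$ and $1$ elsewhere. The hypotheses of §3 hold with $\mu_0=1$, and (4) says that $\lambda_0'z>0$ throughout $U$. Thus §§2–3 also prove that a hyperplane separates an open convex set from any point outside it.

The individual devices are not new. The level set $C$ and the movement toward $x_1$ come from [1]. Passing to a generated cone is a standard way of finding supporting hyperplanes, and projection onto a cone is a familiar proof of Farkas' lemma [9], [10]. In those terms, $\lambda_0$ is the vector from $G(x_1)$ to the nearest point of the closed cone generated by $A$. What we have not found elsewhere is the choice of $G(x_1)$ as the point to be projected, together with the observation that the projection inequality then gives (4) directly.

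## REFERENCES

[1] D. G. Luenberger, *Quasi-convex programming*, SIAM J. Appl. Math., 16 (1968), pp. 1090–1095.

[2] H. J. Greenberg and W. P. Pierskalla, *Surrogate mathematical programming*, Operations Res., 18 (1970), pp. 924–939.

[3] F. Glover, *Surrogate constraint duality in mathematical programming*, Operations Res., 23 (1975), pp. 434–451.

[4] J.-P. Penot and M. Volle, *Surrogate programming and multipliers in quasi-convex programming*, SIAM J. Control Optim., 42 (2004), pp. 1994–2003.

[5] S. Suzuki and D. Kuroiwa, *Necessary and sufficient constraint qualification for surrogate duality*, J. Optim. Theory Appl., 152 (2012), pp. 366–377.

[6] K. Fan, I. Glicksberg and A. J. Hoffman, *Systems of inequalities involving convex functions*, Proc. Amer. Math. Soc., 8 (1957), pp. 617–622.

[7] J. von Neumann and O. Morgenstern, *Theory of Games and Economic Behavior*, Princeton University Press, Princeton, 1944.

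[8] S. Chewi, *Lectures on optimization*, arXiv:2605.07006, 2026.

[9] V. Komornik, *A simple proof of Farkas' lemma*, Amer. Math. Monthly, 105 (1998), pp. 949–950.

[10] W. Kager, *A short simple proof of closedness of convex cones and Farkas' lemma*, arXiv:2208.11678, 2022.
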